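\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{\Alph{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Bring a friend of a friend!\\ A network-free law for private referral cascades\\ when consumers have many friends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a referral program in which every new buyer can refer friends in turn, private messages are costly, and friends who refer the same person share the bonus. The network is arbitrary, except that everybody has many friends. Each link rarely offers an occasion to talk, and consumers do not observe the progress of the campaign. Let $R>1$ be the expected value of an uncontested referral divided by the cost of a message, and let $z>0$ solve $z=1-e^{-Rz}$. If the seller informs a small, but not too small, random fraction of the market, then in every equilibrium almost every consumer hears of the product with probability close to $z$, whatever the density, hubs or communities of the network. On well-connected networks of sufficiently large polylogarithmic minimum degree, polylogarithmically many seeds, drawn in proportion to degree, suffice in every logit equilibrium with suitably vanishing noise. In both cases an explicit flat bonus, which uses no network data, is asymptotically as profitable as dictating consumers' contact probabilities and paying messages at cost. Public word of mouth obeys no such law.
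\end{abstract}

\noindent\textbf{JEL classification}: D42, D83, D85.

\section{Introduction}\label{sec:intro}

A company that rewards referrals hopes that the referred customers will refer others. A waiting list opened before a product launch is a typical case: whoever signs up receives a personal link, passes it on, and is rewarded when the sales are made. How far does such a campaign go? The usual answer comes from epidemiology. Given the probability that information crosses a link, the outcome depends on the density of the network, on its hubs and on its communities. A seller would then need network data to choose her bonus.

That probability, however, is chosen by consumers. \citet{CPR} point out that informing a friend is costly and that referrers suffer from \emph{congestion}, because several of them may approach the same person. They compare \emph{Private} word of mouth (WOM), which has a cost per contact, with \emph{Public} WOM, where one post reaches all friends, and they ask how density and hubs affect the seller. Their analysis covers one round of communication from a given set of customers. In a cascade the set of referrers is itself an outcome, and congestion is unavoidable. If each sale pays one bonus, the average buyer earns at most one bonus, however many friends she has.

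In this paper we solve the cascade version of their problem on general finite networks. We assume that all consumers have many friends, that each link offers an occasion to talk with a small probability $\eta$, and that a buyer does not observe the state of the campaign. The bonus for a sale is shared among the friends who referred the buyer. Let $b$ be the bonus, $c$ the cost of a message, and $q$ the probability that an informed consumer buys. We find that, when $qb>c$, the reach $z$ of Private WOM is given by
\begin{equation}\label{eq:law}
z=1-e^{-Rz},\qquad R=\frac{qb}{c}.
\end{equation}
This is the final-size equation of an epidemic in a population with no network at all. Its reproduction number is a ratio of prices.

We establish \eqref{eq:law} in three forms. First, on every such network, and however rare the initial customers (seeds) are, diffusion is locally all or nothing: around a typical buyer, a fraction close to $qz$ of consumers buy. Second, if a random fraction $\delta$ of consumers are seeds, with $\sqrt\eta\ll\delta\ll1$, then in every equilibrium the market share is close to $qz$. Third, if the network has a spectral gap and a sufficiently large polylogarithmic minimum degree, polylogarithmically many seeds, drawn in proportion to degree, are enough. This last result holds for every logit equilibrium with suitably vanishing noise. It also identifies behavior: on almost all links, a friend with $k$ friends is contacted with probability about $b/(ck)$.

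Under the conditions of the second or third result, the seller's problem has a closed-form solution. She charges the monopoly price and offers a flat bonus that depends only on $c$. Multi-level, nonlinear or personalized rewards cannot do asymptotically better, as long as consumers have the same information and recover their costs. Additional links and hubs are worth nothing to her. Public WOM is different: there are well-connected networks on which it dies out although, per friend reached, it is cheaper than Private WOM by any given factor.

The equation itself has a simple reading. If the set of senders is predictable, they contact a given person until a message just breaks even, and this yields \eqref{eq:law}. The difficulty is that in a cascade the senders are random and strongly correlated. Whole communities may be reached or missed, and hearing of the product is a signal that one's friends have heard too. One could imagine equilibria in which the campaign stops at the border of a community because everybody believes that the other side is already informed. We show that there is a concave index of exposure whose equilibrium value for each consumer is, up to a small error, at least its average among her friends. This cannot hold with slack for everybody, and the absence of slack gives the law.

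Section \ref{sec:lit} reviews earlier work and Section \ref{sec:model} presents the model. Section \ref{sec:reach} contains the main results, Section \ref{sec:seller} solves the seller's problem, Section \ref{sec:public} turns to Public WOM, and Section \ref{sec:concl} concludes.

\section{Related literature}\label{sec:lit}

The closest paper is \citet{CPR}, from which we take the two communication technologies, the sharing of the bonus and the link-by-link equilibrium condition. Referral rewards are also studied by \citet{BGL}, \citet{LJJ} and \citet{KO}. \citet{LSV} allow chains of referrals, but on a tree, where referrers never compete for a customer. \citet{Campbell} and \citet{Sadler} analyze diffusion on random graphs, with a focus on pricing and on strategic adoption, and \citet{MS} study learning about quality during an adoption epidemic. Sadler stresses that exposure is informative when large cascades are possible, an inference that our consumers also make. To our knowledge, costly transmission with competing referrers has not been solved for cascades on general networks.

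The break-even argument for a predictable set of senders goes back to \citet{Butters}, and the final-size equation to \citet{KM}. With a fixed transmission probability, epidemic thresholds depend on the degree distribution or on the spectrum of the network \citep{Newman,BBCR}. It is known that this dependence changes when transmission is \emph{assumed} to fall with degree \citep{OS}. \citet{NSZ} note that a fixed sending budget makes the initial growth factor independent of topology, while cascade size may still depend on it. For regular graphs of large degree and an exogenous uniform transmission probability, \citet{DEKK} obtain the classical giant component under an expansion condition much weaker than ours. Here degrees are unrestricted above a minimum, and the transmission probabilities are equilibrium objects that may differ on every link.

The proofs borrow several tools. Our index of exposure is a Poisson version of the potential of \citet{Rosenthal}. The bound on individual influence uses the fluctuation argument of \citet{AKN}, in the martingale form of \citet{Hutchcroft}. The replacement of outcomes by conditional probabilities is in the spirit of \citet{Chatterjee}, and the equilibrium with noise is that of \citet{MP}.

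\section{Model}\label{sec:model}

A seller with zero marginal cost faces $n$ consumers with independent valuations, uniform on $[0,1]$. At price $p\in(0,1)$ a consumer is \emph{interested} with probability $q=1-p$. Events unfold in three stages:
\begin{enumerate}[(i)]
\item the seller announces $p$ and a bonus $b$, and each consumer $i$ is independently informed, as a \emph{seed}, with probability $s_i>0$;
\item each informed and interested consumer becomes a \emph{buyer} and may inform friends at a cost $c>0$ per message, and this continues until no new buyer appears;
\item the product is delivered and the bonuses are paid.
\end{enumerate}

\subsection{The social network}

Friendships form an undirected graph, and $i\sim j$ means that $i$ and $j$ are friends. Consumer $j$ has $d_j\ge d$ friends. For a vector $v$ we write
\[
(Pv)_j=\frac1{d_j}\sum_{i\sim j}v_i,\qquad
\av v=\sum_j\pi_jv_j,\qquad \pi_j=\frac{d_j}{\sum_kd_k}.
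\]
Thus $P$ averages over friends, $\av\cdot$ is the degree-weighted average, and $\av{Pv}=\av v$. Functions and products of vectors are taken coordinatewise. The \emph{spectral gap} $\gamma$ is one minus the second largest modulus of an eigenvalue of $P$. It may be zero unless we say otherwise.

\subsection{Communication and congestion}

Each ordered link $(i,j)$ independently offers $i$ an occasion to contact $j$ with probability $\eta$. A small $\eta$ plays the role of the continuum of consumers in \citet{CPR}: nobody can count on one particular friend to inform a given person. A buyer knows the network and her own occasions. She does not condition on when or how she was informed, and she does not see who else has been. A \emph{plan} is a collection of numbers $L_{ij}\in[0,\eta]$. Independently across links, $\xi_{ij}=1$ with probability $L_{ij}$, in which case $i$ messages $j$ if she becomes a buyer.

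Let $S_i$, $B_i$, $X_i$ and $Y_i=X_iB_i$ indicate that $i$ is a seed, is interested, is eventually informed, and buys. Put $x_i=\E Y_i$. For any quantity $f$, let $f^k$ be its value when $B_k$ is set to $0$ and all other draws are unchanged. A message from $i$ to $j$ is \emph{valid} if $Y_i^j=1$, so that a consumer who heard of the product only through $j$ is not credited with referring $j$. The number of valid messages to $j$ is
\[
\ell_j=\sum_{i\sim j}\xi_{ij}Y_i^j .
\]

If $j$ buys, the sender $i$ of a valid message earns $b/(1+\nu_{ij})$, where $\nu_{ij}$ counts her rivals. We allow two ways of counting, both computable from the record of messages. Under the \emph{equal split}, $\nu_{ij}=\ell_j-\xi_{ij}Y_i^j$, so that each valid sender earns $b/\ell_j$. Under the \emph{protected split}, $\nu_{ij}=\ell_j^i$, so that $i$ is not diluted by people who heard only through her. A message is worth $b\phi_{ij}$ to a buyer, where
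\[
\phi_{ij}=\frac q{x_i}\,\E\left[\frac{Y_i^j}{1+\nu_{ij}}\right],\qquad
\text{and its net return is }\ \Delta_{ij}=\frac{b\phi_{ij}}c-1 .
\]

\begin{definition}\label{def:eq}
A plan is an equilibrium with noise $\sigma=0$ if $L_{ij}=\eta$ whenever $\Delta_{ij}>0$ and $L_{ij}=0$ whenever $\Delta_{ij}<0$. It is an equilibrium with noise $\sigma>0$ if $L_{ij}=\eta/(1+e^{-\Delta_{ij}/\sigma})$ on every link.
\end{definition}

Positive noise corresponds to independent logistic shocks to the cost of each message. Equilibria exist by Kakutani's theorem, since $\Delta$ is continuous in $L$. Under the equal split, Definition \ref{def:eq} has each consumer take congestion as given. Under the protected split, $\phi_{ij}$ does not depend on any choice of $i$, so the definition describes exactly the Bayes--Nash equilibria with independent choices across links. All results on Private WOM hold for both splits.

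\section{The reach of Private WOM}\label{sec:reach}

If $R=qb/c<1$, even an uncontested message loses money, and without noise nobody communicates. In this section we assume
\begin{equation}\label{eq:A}
R>1\qquad\text{and}\qquad \eta d\ge 2b/c .
\end{equation}
The second condition says that enough friends of each consumer have an occasion to reach her. Let $z$ be the positive solution of \eqref{eq:law}, let $Q=\frac1n\sum_iY_i$ be the market share, and put
\[
\eps=\sqrt\eta+\sigma\ln n .
\]
Without noise, $\eps$ can be as small as order $d^{-1/2}$, whatever the size of the market. The letter $C$ denotes constants that depend only on $q$ and $R$. All proofs are in the Appendix.

\subsection{All or nothing}

\begin{proposition}\label{prop:local}
Let $\bar s=\max_is_i$, and let $y_j=(PY)_j$ be the fraction of $j$'s friends who buy. Under \eqref{eq:A}, every equilibrium on every network satisfies
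\begin{equation}\label{eq:local}
\E\av{y\,(y-qz)^2}\le C(\eps+\bar s)\,\E\av y .
\end{equation}
If $\gamma>0$, it also satisfies
\begin{equation}\label{eq:global}
\E\big[\av Y\,(\av Y-qz)^2\big]\le \frac{C(\eps+\bar s)}\gamma\,\E\av Y .
\end{equation}
\end{proposition}

Both bounds are relative to expected sales, so they remain informative however rare seeds are. To read \eqref{eq:local}, run the campaign many times and pick at random a pair formed by a buyer and one of her friends. When $\eps$ and $\bar s$ are small, a fraction close to $qz$ of that friend's neighborhood has bought, with high probability. Weak cascades therefore account for a negligible part of degree-weighted sales. By \eqref{eq:global}, on a well-connected network the same is true of cascades that are confined to some communities.

\subsection{Starting the cascade}

Proposition \ref{prop:local} does not say that the campaign is likely to take off. A thin layer of seeds ensures that it does, with no condition on connectivity.

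\begin{proposition}\label{prop:thin}
Assume \eqref{eq:A} and $s_i=\delta$ for all $i$. Every equilibrium on every network satisfies
\[
\E(Q-qz)^2+\frac1n\sum_i(x_i-qz)^2\le C\left(\delta+\frac\eps\delta\right).
\]
\end{proposition}

When $\eps\ll\delta\ll1$, almost every consumer is informed with probability $x_i/q\approx z$, whether she has $d$ friends or vastly more.

In that regime everybody still has many seeds among her friends. Our main result concerns the case in which a few people must start a cascade that crosses the entire network. Since consumers are almost indifferent, the break-even condition says little about \emph{which} friends do the talking, and this matters when seeds are few. A little noise settles the question.

\begin{proposition}\label{prop:few}
Fix $q$, $b$ and $c$. Consider any sequence of markets with $n\to\infty$ and $\gamma>0$ that satisfy \eqref{eq:A}. Put $\tau=(\ln n)/\gamma$ and suppose that
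\[
0<\sigma\le\tau^{-10},\qquad \eta\le\sigma^3,\qquad \tau^9\pi_i\le s_i\le\sqrt\eta\quad\text{for all }i .
\]
Then, along every sequence of equilibria:
\begin{enumerate}[(a)]
\item $Q\to qz$ in probability and $\frac1n\sum_i(x_i-qz)^2\to0$;
\item for every $\zeta>0$, all but a vanishing fraction of ordered links satisfy
\[
(1-\zeta)\frac b{c\,d_j}\le L_{ij}\le(1+\zeta)\frac b{c\,d_j}.
\]
\end{enumerate}
\end{proposition}

The conditions can be met whenever $d\ge(2b/c)\tau^{30}$, with $s_i=\tau^9\pi_i$. If $1/\gamma$ is at most a power of $\ln n$, both this degree and the expected number $\tau^9$ of seeds are polylogarithmic. The exponents are large and we have not tried to improve them. There is no upper bound on degrees and no restriction on clustering.

Part (b) explains why the network disappears. Popular people attract many referrers, so each of their friends contacts them less often, in inverse proportion to their degree. Every consumer ends up with about $b/c$ friends who would tell her if they bought.

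\section{The problem of the seller}\label{sec:seller}

\subsection{The optimal program}

We compare the flat bonus with a demanding benchmark. A \emph{dictating seller} knows the network, has the same seeds, chooses the price and the whole plan $L$, and pays only $c$ per message. Her profit bounds that of any reward scheme under which consumers follow some plan and, in expectation, recover what they spend. This includes multi-level, nonlinear and personalized schemes.

\begin{proposition}\label{prop:opt}
Let $c<1/4$ and
\[
p^*=\frac12,\qquad b^*=\frac{2c}{1-4c}\ln\frac1{4c}.
\]
Consider a sequence of markets that, at $(p^*,b^*)$, satisfies either the conditions of Proposition \ref{prop:thin} with $\delta\to0$ and $\eps/\delta\to0$, or those of Proposition \ref{prop:few}. Then $z=1-4c$, and along every sequence of equilibria expected profit per consumer converges to
\[
\Pi^*=\frac14-c-c\ln\frac1{4c}.
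\]
The dictating seller earns at most $\Pi^*+o(1)$ per consumer.
\end{proposition}

Competition among referrers removes their rents, so the seller effectively buys messages at cost. It also spreads messages evenly over recipients, as she would do herself. One number is then enough to control the cascade.

\subsection{Density and hubs}

\citet{CPR} argue that, with one round of Private WOM, a denser network benefits the seller. The bound in Proposition \ref{prop:thin} is the same for all networks that satisfy \eqref{eq:A}, and adding links preserves \eqref{eq:A}. Hence, when $\eps\ll\delta\ll1$, opening further private channels or creating hubs has a vanishing effect on market share and on the optimal profit per consumer. Consumers offset the new links by using each of them less.

\section{Private versus Public WOM}\label{sec:public}

Suppose now that communication is only public. Buyer $i$ posts with probability $L_i\in[0,1]$, independently of others, and a post sends a message to all her friends. It costs $c_i$. In equilibrium she posts if her total expected reward from doing so exceeds $c_i$, and does not if it is lower. If $c_i=cd_i/K$, a post is $K$ times cheaper than contacting the same friends privately. One might expect \eqref{eq:law} to hold with $KR$ in place of $R$, but it does not.

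\begin{proposition}\label{prop:public}
Fix $q$, $b$, $c$ and $K\ge1$.
\begin{enumerate}[(a)]
\item Suppose $c_i\le cd_i/K$ for all $i$ and $\gamma>0$. Under the protected split, every equilibrium satisfies
\[
\E\big[\av X(1-\av X)\big]\le\frac1\gamma\left(\frac1{KR}+\frac C{\sqrt d}\right)\E\av X .
\]
\item Suppose $c_i=cd_i/K$ and $s_i=\delta\le1/(2KR)$ for all $i$. There are networks, with $d$ and $n/d$ as large as desired and $\gamma$ bounded away from zero, on which every equilibrium under either split has $\E Q\le C_K\delta$. The constant $C_K$ and the bound on $\gamma$ depend only on $q$, $R$ and $K$.
\end{enumerate}
\end{proposition}

By part (a), if degrees are large and posts are cheap relative to the spectral gap, the typical informed consumer belongs to a cascade that covers almost the whole network, both in degree-weighted terms. This includes the case $c_i=c$ studied by \citet{CPR}. Part (b) shows that no fixed cost advantage is enough on all well-connected networks. On the networks constructed there, a seed generates a bounded number of sales publicly, while the same bonus sells to a share $qz$ privately under the conditions of Proposition \ref{prop:thin} or \ref{prop:few}. Congestion leaves room for only a few posters in a close-knit community, so the whole community may remain silent. Private communication is spread over many senders and avoids this risk.

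\section{Conclusion}\label{sec:concl}

When consumers with many friends pay for each message and compete for a shared bonus, their choices undo the structure of the network. Under the conditions given above, the reach of a private referral campaign depends only on the ratio of the expected bonus to the cost of a message, and a flat bonus is asymptotically optimal. Network data remain relevant for Public WOM.

Our results rely on large degrees, on rare occasions to talk, on common values of $q$ and $c$, and on consumers not observing the progress of the campaign. They do not cover programs that pay only the first referrer, where the timing of messages matters. The takeoff from few seeds is proved only with noise. Relaxing these conditions would show how much of the network reappears.

\appendix
\section*{Appendix}

Throughout, $C$ and $\kappa$ are positive constants that depend only on $q$ and $R$ and may change from line to line. Propositions \ref{prop:local} and \ref{prop:thin} are trivial unless $\eps$ is below a small constant, so we assume that it is. Note that $n^{-2}\le\pi_j\le1/d$, and that \eqref{eq:A} gives $1/n\le1/d\le\eta$.

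The blocks $\omega_j=(S_j,B_j,(\xi_{ij})_i)$ are independent, and $Y^j$ does not depend on $\omega_j$. A shortest chain of messages from a seed shows that $X_j=1$ if and only if $S_j=1$ or $\ell_j\ge1$. Hence $X_j$ does not depend on $B_j$, we have $\E X_j=x_j/q$, and
\begin{equation}\label{eq:m}
m_j:=\E[Y_j\mid\omega_{-j}]=q\Big(1-(1-s_j)\prod_{i\sim j}(1-L_{ij}Y_i^j)\Big).
\end{equation}
For numbers $w_k\in[0,\eta]$ with sum $w$ and $\eta\le1/2$, the inequality $1-w_k\ge e^{-w_k(1+\eta)}$ gives
\begin{equation}\label{eq:poisson}
0\le e^{-w}-\prod_k(1-w_k)\le\eta we^{-w}\le\eta(1-e^{-w}).
\end{equation}
Let $\mu^{(t)}$ be the law of the simple random walk after $t$ steps from a uniformly chosen consumer. Since $\mu_i^{(t+1)}/d_i$ is the average of $\mu_j^{(t)}/d_j$ over $j\sim i$, we have $\mu_j^{(t)}/d_j\le1/(nd)$ for all $j$ and $t$.

\subsection*{Four lemmas}

The first two lemmas hold for every plan. They show that most consumers are rarely pivotal.

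\begin{lemma}\label{lem:infl}
Let $f$ be a function of the draws such that $f=f^k$ whenever $X_k=0$. For any weights $w_k\ge0$,
\[
\sum_kw_k\E[f-f^k]\le\Big(\frac{\E f^2}{1-q}\sum_kw_k^2x_k\Big)^{1/2}.
\]
In particular, $a_j:=\frac1{d_j}\sum_{i\sim j}\E[Y_i-Y_i^j]$ satisfies $\av a\le Cd^{-1/2}\av x$ and $\mu^{(t)}\cdot a\le Cd^{-1/2}$ for all $t$.
\end{lemma}

\begin{proof}
Let $W=\sum_kw_kX_k(B_k-q)$. Condition on $S$ and $\xi$, and reveal $B_k$ for one consumer at a time, always choosing a consumer already known to be informed. Exactly the informed consumers are revealed. So $W$ is the final value of a martingale, and
\[
\E W^2=q(1-q)\sum_kw_k^2\E X_k=(1-q)\sum_kw_k^2x_k .
\]
Neither $X_k$ nor $f^k$ depends on $B_k$, and $f-f^k$ vanishes unless $X_k=B_k=1$. Hence $\E[fX_k(B_k-q)]=(1-q)\E[f-f^k]$. The Cauchy--Schwarz inequality for $\E[fW]$ gives the first claim.

Taking $f=Y_i$ and summing over $i$, every probability vector $\mu$ satisfies
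\[
\mu\cdot a\le C\sum_i\Big(x_i\sum_{j\sim i}(\mu_j/d_j)^2x_j\Big)^{1/2}.
\]
For $\mu=\pi$ this is at most $Cd^{-1/2}\av{(x\,Px)^{1/2}}\le Cd^{-1/2}\av x$. For $\mu=\mu^{(t)}$ it is at most $C(n\sum_j\mu_j^2/d_j)^{1/2}\le Cd^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:mf}
For every probability vector $w$ and every twice continuously differentiable $F$ on $[0,1]$,
\[
|\E F(w\cdot Y)-\E F(w\cdot m)|\le C\,\|F''\|_\infty\,\|w\|_\infty^{1/2}\;w\cdot x .
\]
\end{lemma}

\begin{proof}
Write $F(w\cdot Y)-F(w\cdot m)=h\sum_iw_i(Y_i-m_i)$, where
\[
h=\int_0^1F'\big(\theta\,w\cdot Y+(1-\theta)\,w\cdot m\big)\,d\theta .
\]
The variable $h^i$ does not depend on $\omega_i$, so $\E[h^i(Y_i-m_i)]=0$. The left side of the claim is therefore at most $\sum_iw_i\E|h-h^i|$. We have $Y\ge Y^i$ and $m\ge m^i$. Also $m_i=m_i^i$, and $\E[m_k-m_k^i]=\E[Y_k-Y_k^i]$ for $k\ne i$. Thus $\E|h-h^i|\le\|F''\|_\infty\E[w\cdot Y-w\cdot Y^i]$. Apply Lemma \ref{lem:infl} to $f=w\cdot Y$, for which $\E f^2\le w\cdot x$.
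\end{proof}

Put $\lambda=Rz$ and, for $y\ge0$,
\[
u(y)=R\int_0^y\frac{1-e^{-t}}t\,dt-y,\qquad \Psi(y)=R(1-e^{-y}),\qquad G(y)=y(y-\lambda)^2 .
\]
The function $u$ is our index of exposure. Since $u'(y)=R\int_0^1e^{-\theta y}d\theta-1$, we have $u''<0$, and $u$ is maximal at $\lambda$.

\begin{lemma}\label{lem:scalar}
If $\Lambda\ge0$ and $\Psi(\Lambda)\le M\le R$, then $u(M)-u(\Lambda)\ge\kappa G(M)-C(M-\Psi(\Lambda))^2$.
\end{lemma}

\begin{proof}
Write $\Psi=\Psi(\Lambda)$. The map $\Psi$ is increasing and strictly concave, with fixed points $0$ and $\lambda$. For $\Lambda\notin\{0,\lambda\}$ its value lies strictly between $\Lambda$ and $\lambda$, so the ratio $(u(\Psi)-u(\Lambda))/G(\Psi)$ is positive and continuous. As $\Lambda\to0$ it tends to $(R-1)^2/(R\lambda^2)$. As $\Lambda\to\lambda$ it tends to $|u''(\lambda)|(1-\rho^2)/(2\lambda\rho^2)$, where $\rho=\Psi'(\lambda)=\lambda/(e^\lambda-1)\in(0,1)$. As $\Lambda\to\infty$ it tends to infinity. Hence $u(\Psi)-u(\Lambda)\ge\kappa G(\Psi)$. With $h=M-\Psi\ge0$, concavity gives
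\[
u(M)-u(\Lambda)\ge\kappa G(\Psi)+h\,u'(M).
\]
If $M\le\lambda/2$, use $u'(M)\ge u'(\lambda/2)>0$ and $G(M)\le G(\Psi)+Ch$. If $M>\lambda/2$ and $h\le\lambda/4$, then
\[
G(\Psi)\ge\tfrac\lambda4\big(\tfrac12(M-\lambda)^2-h^2\big)\qquad\text{and}\qquad h\,u'(M)\ge-Ch|M-\lambda| .
\]
The claim follows from the inequality of arithmetic and geometric means and from $G(M)\le R(M-\lambda)^2$. If $h>\lambda/4$, it holds for $C$ large, because $u(M)-u(\Lambda)\ge u(M)-u(\lambda)$ is bounded below.
\end{proof}

The last lemma is where equilibrium is used. Define
\begin{gather*}
M_j=\frac Rq\,m_j\in[0,R],\qquad \Lambda_j=\sum_{i\sim j}L_{ij}Y_i^j,\qquad N_j=\sum_{i\sim j}L_{ij}x_i,\qquad t_j=\frac R{qd_j}=\frac b{cd_j},\\
V_j=(P(M^2))_j-(PM)_j^2,\qquad \mathcal E_j=\sum_{i\sim j}x_i(t_j-L_{ij})\ln\frac{t_j}{L_{ij}}\ge0 .
\end{gather*}
Here $N_j$ is the expected number of messages sent to $j$. We set $\sigma\mathcal E_j=0$ if $\sigma=0$. By \eqref{eq:A}, $1/n\le t_j\le\eta/2$.

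\begin{lemma}\label{lem:main}
In every equilibrium, for every $j$,
\begin{gather}
N_j\le\frac Rq\,x_j+C\eps\,(x_j+(Px)_j),\label{eq:N}\\
\E u(M_j)-\E(Pu(M))_j\ge\kappa\,\E[G(M_j)+V_j]+\sigma\mathcal E_j-r_j,\label{eq:master}
\end{gather}
where
\[
r_j=C\big(\sqrt\eta\,(x_j+(Px)_j)+a_j+s_j^2\big)+\sigma\ln n\,\Big(N_j-\frac Rq(Px)_j\Big)^+ .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: the two splits.} Let $\alpha_{ij}=\E[Y_i^j/(1+\ell_j-\xi_{ij}Y_i^j)]$, and write
\[
x_i\Delta_{ij}=R(\alpha_{ij}+e_{ij})-x_i .
\]
Under the equal split $e_{ij}=0$. Under the protected split, $\ell_j^i\le\ell_j-\xi_{ij}Y_i^j\le\ell_j$ gives $0\le e_{ij}\le\E[f-f^i]$ with $f=\ell_j/(1+\ell_j)\le X_j$. By Lemma \ref{lem:infl}, in both cases
\begin{equation}\label{eq:e}
\sum_iL_{ij}e_{ij}\le C(\eta x_jN_j)^{1/2}\le C\sqrt\eta\,(x_j+N_j).
\end{equation}

\textbf{Step 2: messages almost pay for themselves.} The variable inside $\alpha_{ij}$ is independent of $\xi_{ij}$, so
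\begin{equation}\label{eq:shares}
\sum_iL_{ij}\alpha_{ij}=\Pr(\ell_j\ge1)\le x_j/q .
\end{equation}
In equilibrium $L_{ij}\Delta_{ij}\ge-2\sigma L_{ij}\ln n-n^{-2}$. Indeed $\Delta_{ij}\ge-1$, and $\Delta_{ij}<-2\sigma\ln n$ forces $L_{ij}\le n^{-2}$. Multiply by $x_i$, sum over $i\sim j$, and use \eqref{eq:e} and \eqref{eq:shares}. We get
\[
(1-C\eps)N_j\le(R/q+C\sqrt\eta)\,x_j+\eta(Px)_j,
\]
which proves \eqref{eq:N}.

\textbf{Step 3: comparison with uniform contact.} Conditioning on $Y^j$ and using $1/(1+\ell)=\int_0^1(1-\theta)^\ell d\theta$,
\[
\alpha_{ij}=\E\Big[Y_i^j\int_0^1\prod_{k\sim j,\,k\ne i}(1-\theta L_{kj}Y_k^j)\,d\theta\Big].
\]
Omitting the factor $k=i$ raises the product by at most $\eta$. By \eqref{eq:poisson}, the product is therefore within $\eta$ of $e^{-\theta\Lambda_j}$. It follows that
\[
\Big|\,\E[Y_i^ju'(\Lambda_j)]-\big(x_i\Delta_{ij}+\E[Y_i-Y_i^j]-Re_{ij}\big)\Big|\le R\eta x_i .
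\]
Let $\tilde\Lambda_j=t_j\sum_{i\sim j}Y_i^j$. Concavity, \eqref{eq:e} and \eqref{eq:N} yield
\begin{align}
\E u(\tilde\Lambda_j)-\E u(\Lambda_j)&\le\sum_{i\sim j}(t_j-L_{ij})\,\E[Y_i^ju'(\Lambda_j)]\notag\\
&\le\sum_{i\sim j}(t_j-L_{ij})x_i\Delta_{ij}+Ca_j+C\sqrt\eta\,(x_j+(Px)_j).\label{eq:vi}
\end{align}
If $\sigma=0$, every term of the last sum is nonpositive, since $0\le t_j\le\eta$. If $\sigma>0$, then $\Delta_{ij}=\sigma\chi(L_{ij})$ with $\chi(y)=\ln\frac y{\eta-y}$. As $\chi(y)-\ln y$ is increasing,
\[
(t_j-L_{ij})\chi(L_{ij})\le(t_j-L_{ij})\chi(t_j)-(t_j-L_{ij})\ln(t_j/L_{ij}).
\]
Since $-\ln n\le\chi(t_j)\le0$, the sum in \eqref{eq:vi} is in both cases at most
\[
\sigma\ln n\,\big(N_j-\tfrac Rq(Px)_j\big)^+-\sigma\mathcal E_j .
\]

\textbf{Step 4: from $j$ to her friends.} The function $u$ is Lipschitz on $[0,R/q]$ and strongly concave on $[0,R]$. Using this and Lemma \ref{lem:mf}, with $w$ the $j$th row of $P$,
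\begin{align*}
\E u(\tilde\Lambda_j)&\ge\E u\big(\tfrac Rq(PY)_j\big)-Ca_j\\
&\ge\E u((PM)_j)-Ca_j-C\sqrt\eta\,(Px)_j\\
&\ge\E(Pu(M))_j+\kappa\E V_j-Ca_j-C\sqrt\eta\,(Px)_j .
\end{align*}
By \eqref{eq:m} and \eqref{eq:poisson}, $0\le M_j-\Psi(\Lambda_j)\le\eta M_j+Rs_j$. Lemma \ref{lem:scalar} then gives
\[
\E u(M_j)\ge\E u(\Lambda_j)+\kappa\E G(M_j)-C(\eta x_j+s_j^2).
\]
Combining these two displays with Step 3 proves \eqref{eq:master}.
\end{proof}

By Lemma \ref{lem:infl}, inequality \eqref{eq:N} and $s_j\le x_j/q$, the errors satisfy
\begin{equation}\label{eq:r}
\av r\le C(\eps+\bar s)\av x,\qquad \mu^{(t)}\cdot r\le C(\eps+\bar s^2)\quad\text{for all }t .
\end{equation}

\subsection*{Proof of Proposition \ref{prop:local}, page \pageref{prop:local}}

Average \eqref{eq:master} with weights $\pi$. The left side vanishes, so
\begin{equation}\label{eq:avg}
\kappa\,\E\av{G(M)+V}+\sigma\av{\mathcal E}\le\av r\le C(\eps+\bar s)\av x .
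\end{equation}
Taylor's theorem gives $G((PM)_j)\le(PG(M))_j+CV_j$. Apply Lemma \ref{lem:mf} to each row of $P$, with
\[
F(y)=G(Ry/q)=(R/q)^3\,y(y-qz)^2,
\]
and average over $j$. This proves \eqref{eq:local}.

Let $v=\av{(M-\av M)^2}$. Since $P$ is self-adjoint for the weights $\pi$, we have $\av V=\av{M^2}-\av{(PM)^2}\ge\gamma v$. Also $G(\av M)\le\av{G(M)}+Cv$. Hence
\begin{equation}\label{eq:v}
\E v+\E G(\av M)\le\frac{C(\eps+\bar s)}\gamma\av x ,
\end{equation}
and Lemma \ref{lem:mf} with $w=\pi$ gives \eqref{eq:global}. \qed

\subsection*{Proof of Proposition \ref{prop:thin}, page \pageref{prop:thin}}

Put $D_j=u(\lambda)-\E u(M_j)$, so that $\kappa\E(M_j-\lambda)^2\le D_j\le C\E(M_j-\lambda)^2$. Jensen's inequality and Lemma \ref{lem:mf} with uniform weights give, for any seeding,
\begin{equation}\label{eq:D}
\E(Q-qz)^2+\frac1n\sum_i(x_i-qz)^2\le C\,\mu^{(0)}\cdot D+Cn^{-1/2}.
\end{equation}
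Here $M_j\ge R\delta$, so $\E G(M_j)\ge\kappa\delta D_j$, and \eqref{eq:master} yields $(1+\kappa\delta)D\le PD+r$. Iterating and using \eqref{eq:r},
\[
\mu^{(0)}\cdot D\le\sum_{t\ge0}\frac{\mu^{(t)}\cdot r}{(1+\kappa\delta)^{t+1}}\le\frac{C(\eps+\delta^2)}\delta .
\]
As $n^{-1/2}\le\eps$, the claim follows from \eqref{eq:D}. \qed

\subsection*{Proof of Proposition \ref{prop:few}, page \pageref{prop:few}}

We take $n$ large. The assumptions give $\tau\ge\ln n$, $1/\gamma\le\tau$, $1/d\le\tau^{-30}$, $\sqrt\eta/\sigma\le\tau^{-5}$ and $(\eps+\bar s)/\gamma\le C\tau^{-9}$.

\medskip\noindent\textbf{Step 1: equilibrium behavior.} On the event $\av M\le\lambda/2$ we have $\av{|M-\av M|}\le2\av M\le CG(\av M)$. The complementary event has probability at most $C\av x$, and on it we use $\av{|M-\av M|}\le\sqrt v$. By \eqref{eq:v} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:flat}
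\av{|x-\av x|}\le\frac qR\,\E\av{|M-\av M|}\le C\tau^{-9/2}\av x .
\end{equation}
Since $\av{|x-Px|}\le2\av{|x-\av x|}$, inequality \eqref{eq:N} gives $\av{(N-\frac RqPx)^+}\le C\tau^{-9/2}\av x$. The definition of $r$ now gives $\av r\le C(\sqrt\eta+\sigma\tau^{-7/2})\av x$. From the first inequality in \eqref{eq:avg}, with $\rho_{ij}=L_{ij}/t_j$,
\[
\av{\mathcal E}=\frac{b/c}{\sum_kd_k}\sum_j\sum_{i\sim j}x_i(\rho_{ij}-1)\ln\rho_{ij}\le C\tau^{-7/2}\av x .
\]
By \eqref{eq:flat}, the ordered links $(i,j)$ with $x_i<\av x/2$ are a fraction at most $C\tau^{-9/2}$ of all links. If $|\rho-1|>\zeta$ and $\zeta\le1$, then $(\rho-1)\ln\rho\ge\zeta^2/2$. So the fraction of links with $|\rho_{ij}-1|>\zeta$ is at most $C\zeta^{-2}\tau^{-7/2}$. This proves (b).

\medskip\noindent\textbf{Step 2: a search for a seed.} We follow messages backward from a few random consumers until we meet a seed among the hubs. The search is slowed down so that its branches rarely collide. Put
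\[
g=1+\tfrac\gamma2\min\{1,R-1\}.
\]
Then $g\le3/2$, $g(1-\gamma)\le1$ and $g/R\le(R+1)/(2R)<1$. Call the link $(i,j)$ \emph{bad} if $L_{ij}<g/(qd_j)$. By Step 1, a fraction at most $C\tau^{-7/2}$ of links is bad.

Let $T_0=\lceil2\ln n/\ln g\rceil\le C\tau$. Form a set $H$ by adding consumers in decreasing order of degree until $\pi(H)\ge1/(4T_0)$. As $\pi_i\le\tau^{-30}$, we have $\pi(H)\le1/(2T_0)$. Let $\pi_*=\min_{i\in H}\pi_i$ and $k=\lceil\tau^6\rceil$. Let $T$ be the largest integer such that $J:=kg^T\le\tau^{-6}/\pi_*$. Since $n^{-2}\le\pi_*\le\tau^{-30}$,
\[
0\le T\le T_0,\qquad \tfrac12\tau^{-6}\le J\pi_*\le\tau^{-6}.
\]

Consider the following branching process. Generation $0$ consists of $k$ particles, the roots, at independent sites with law $\pi$. Each particle is independently \emph{fertile} with probability $q$. A fertile particle at $j$ has, independently for each $i\sim j$, one child at $i$ with probability $g/(qd_j)$. Let $(Z_t)$ be the stationary simple random walk. For any sequence of sites, the expected number of fertile particles of generation $T$ with that ancestry is $qJ$ times the probability that $(Z_0,\dots,Z_T)$ equals the sequence. Call such a particle a \emph{candidate} if its ancestry first enters $H$ at time $T$.

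\medskip\noindent\textbf{Step 3: there are many candidates.} Let $\beta_t$ be the probability that $Z$ first enters $H$ at time $t$. By stationarity $\beta_t$ is nonincreasing, and $\sum_{t<T}\beta_t\le T\pi(H)\le1/2$. If a vector $w$ vanishes on $H$, then
\[
|\av{w\,Pw}|\le(1-\gamma)\av{w^2}+\gamma\av w^2\le(1-\gamma\pi(H))\av{w^2}.
\]
So the walk avoids $H$ up to time $t$ with probability at most $(1-\gamma\pi(H))^t$. This is at most $e^{-2}$ for $t_1=\lceil8T_0/\gamma\rceil\le C\tau^2$. Thus $\sum_{t=T}^{t_1}\beta_t\ge1/3$, and $\beta_T\ge\kappa\tau^{-2}$.

The number of candidates has mean $qJ\beta_T$ and is a sum of $k$ independent terms, one for each root. At every site, the number of fertile children of a fertile particle has mean $g$ and variance at most $g$. By induction on the generation, each term has second moment at most $g^{2T}(1+1/(g-1))\le C\tau g^{2T}$. The variance of the sum divided by its squared mean is at most $C\tau/(k\beta_T^2)\le C/\tau$. With probability tending to one, there are at least $qJ\beta_T/2$ candidates.

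\medskip\noindent\textbf{Step 4: few candidates are spoiled.} Take a fertile particle of generation $T$ with ancestry $Z_0,\dots,Z_T$. Let $F_t$ count the particles of generations at most $t$ at site $Z_t$, other than its own ancestor of generation $t$ (itself, if $t=T$). Call the particle \emph{spoiled} if some link $(Z_{t+1},Z_t)$ is bad, or if
\[
F_t\ge\max\{1,\pi_{Z_t}/\pi_*\}\quad\text{for some }t\le T .
\]

Conditioning on the presence and fertility of a particle with a given root and ancestry leaves the law of all other draws unchanged. Classify the other particles by their generation $t'$ and, if they have the same root, by the generation $t''$ of the last common ancestor. The conditional mean of $F_t$ is at most
\[
\sum_{t'\le t}\Big(kg^{t'}\pi_{Z_t}+\frac1q\sum_{t''\le t',\ t''<t}g^{t'-t''}P^{t'-t''}(Z_{t''},Z_t)\Big).
\]
Now let the ancestry follow the stationary walk, conditioned on $Z_t=j$. By reversibility, $P^{t'-t''}(Z_{t''},j)$ has mean $P^h(j,j)$, where $h=t+t'-2t''\ge1$. We have $P(j,j)=0$. For $h\ge2$, the spectral decomposition gives
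\[
P^h(j,j)\le\pi_j+(1-\gamma)^{h-2}P^2(j,j)\le\pi_j+(1-\gamma)^{h-2}/d .
\]
Since $g(1-\gamma)\le1$, it follows that $g^{t'-t''}P^h(j,j)\le g^T\pi_j+g^2/d$. Therefore
\[
\E[F_t\mid Z_t=j]\le C\tau^2(J\pi_j+1/d).
\]
By Markov's inequality, $F_t$ reaches its threshold with probability at most $C\tau^2(J\pi_*+1/d)\le C\tau^{-4}$. Each step of the stationary walk uses a uniformly distributed link. Summing over $t$, the expected number of spoiled particles is at most
\[
CJ(\tau^{-3}+\tau^{-5/2})=o(J\beta_T).
\]
So, with probability tending to one, at least $qJ\beta_T/4$ candidates are unspoiled. Let $U\subseteq H$ be the set of their sites. A site $j\in U$ hosts at most $1+\pi_j/\pi_*\le2\pi_j/\pi_*$ of them. On this event,
\[
\pi(U)\ge qJ\beta_T\pi_*/8\ge\kappa\tau^{-8}.
\]

\medskip\noindent\textbf{Step 5: takeoff.} Realize $\xi_{ij}$ as the indicator of $\upsilon_{ij}\le L_{ij}$, with independent uniform variables $\upsilon_{ij}$. Draw the roots independently of the market, and build the branching process one particle at a time, generation by generation. The first particle at a site $j\notin H$ is fertile if $B_j=1$, and then has a child at $i$ if $\upsilon_{ij}\le g/(qd_j)$. All other particles use fresh random variables. No variable is used twice, so the process has the law described in Step 2. It is independent of $(S_j,B_j)_{j\in H}$.

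Each proper ancestor of an unspoiled candidate lies outside $H$ and is the first particle at its site, and no link of the ancestry is bad. Hence, if the site of the candidate is an interested seed, messages travel along the ancestry and the site of the root is a buyer. Given the branching process, $U$ contains no interested seed with probability at most $\exp(-q\tau^9\pi(U))$. By Step 4, the probability that no root sits on a buyer tends to zero.

That probability equals $\E(1-\av Y)^k$, so $\Pr(\av Y\le1/k)\to0$. By \eqref{eq:global}, for every $\zeta>0$,
\[
\Pr\big(\av Y>1/k,\ |\av Y-qz|>\zeta\big)\le Ck\tau^{-9}\zeta^{-2}\to0 .
\]
Thus $\av Y\to qz$ in probability.

\medskip\noindent\textbf{Step 6: from degree weights to a head count.} Let $I$ be an independent consumer with law $\pi$. Then $\E M_I=(R/q)\E\av Y\to\lambda$, and $\E G(M_I)\to0$ by \eqref{eq:avg}. Every limit law of the bounded variable $M_I$ is supported on $\{0,\lambda\}$ and has mean $\lambda$. So $M_I\to\lambda$ in probability and $\av D\to0$.

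By \eqref{eq:master}, $D\le PD+r$. For $t=\lceil2\tau\rceil$ we have $\|\mu^{(t)}-\pi\|_1\le(1-\gamma)^t(\min_i\pi_i)^{-1/2}\le1/n$. Iterating $t$ times and using \eqref{eq:r},
\[
\mu^{(0)}\cdot D\le\av D+C/n+C\tau\eps\to0 .
\]
Part (a) follows from \eqref{eq:D}. \qed

\subsection*{Proof of Proposition \ref{prop:opt}, page \pageref{prop:opt}}

At $(p^*,b^*)$ we have $q=1/2$ and $R=\ln(1/(4c))/(1-4c)>1$, so $z=1-4c$. By \eqref{eq:e} and \eqref{eq:shares}, the expected bonuses paid on consumer $j$ are
\[
b^*q\Pr(\ell_j\ge1)+O(\sqrt\eta)=b^*x_j+O(s_j+\sqrt\eta).
\]
By Proposition \ref{prop:thin} or \ref{prop:few}, profit per consumer tends to $(p^*-b^*)qz=\Pi^*$.

For any price and plan, \eqref{eq:m}, \eqref{eq:poisson}, Jensen's inequality and $\E\Lambda_j\le N_j$ give $x_j\le q(s_j+\eta+1-e^{-N_j})$. Since $pq\le1/4$, the dictating seller earns on consumer $j$
\[
px_j-cN_j\le\frac{s_j+\eta}4+\max_{N\ge0}\Big(\frac{1-e^{-N}}4-cN\Big)=\frac{s_j+\eta}4+\Pi^* .
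\]
In both regimes $\bar s+\eta\to0$. \qed

\subsection*{Proof of Proposition \ref{prop:public}, page \pageref{prop:public}}

\noindent\textbf{Part (a).} Lemma \ref{lem:infl} remains valid, since its proof conditions on $\xi$. For $i\sim j$,
\[
q\,\E[X_i(1-X_j)]\le q\,\E[X_i(1-X_j^i)]=\E[Y_i(1-X_j^i)].
\]
The event $\{Y_i=1,X_j^i=0\}$ equals $\{Y_i^j=1,X_j^i=0\}$. It depends neither on $B_j$ nor on whether $i$ posts, and on it $\ell_j^i=0$. On this event a post earns $i$ the whole bonus if $j$ is interested. If $L_i<1$, posting is not strictly profitable, so $qb\sum_{j\sim i}\E[Y_i(1-X_j^i)]\le c_ix_i$. Therefore
\[
\sum_{j\sim i}\E[X_i(1-X_j)]\le\frac{d_i\,\E X_i}{KR}.
\]
If $L_i=1$, then $Y_i(1-X_j^i)\le X_j-X_j^i$. Lemma \ref{lem:infl} with $f=X_j$ bounds the average of $\E[X_j-X_j^i]$ over ordered links by $Cd^{-1/2}\av x$, as it did for $\av a$. Together,
\[
\E\av{X(1-PX)}\le\Big(\frac1{KR}+\frac C{\sqrt d}\Big)\E\av X .
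\]
Finally, $\av{X(1-PX)}=\av{X^2}-\av{X\,PX}\ge\gamma\av X(1-\av X)$.

\medskip\noindent\textbf{Part (b).} Put $\bar\Theta=2+4KR/q$ and $\rho=(1-q)^{\bar\Theta}$. Choose an integer $h$ with $2^{1/h}(1-\rho)<1$. Take a family of cubic graphs with edge expansion bounded away from zero \citep{HLW}, and replace each edge by a path of length $h$. The resulting \emph{base graphs} still have expansion bounded away from zero. Replace each vertex by a clique of any common size at least $2$, and join adjacent cliques completely.

Vectors that are supported on one clique and sum to zero are eigenvectors of $P$ with eigenvalue $-1/d_i$. The other eigenvalues are those of a reversible walk on the base graph that stays put with probability at least $1/7$ and moves to each neighbor with probability at least $1/4$. They are at least $-5/7$, and Cheeger's inequality bounds the second largest away from $1$. So $\gamma$ is bounded away from zero.

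Fix an equilibrium and a clique, and let $\Theta$ be the sum of $L_k$ over its members. We claim that $\Theta\le\bar\Theta$. Suppose $\Theta>2$, and take a member $i$ with $L_i>0$ and a friend $j$ of $i$. Let $A$ count the members other than $i$ and $j$ who are interested and would post. If $S_i=0$ and $Y_i^j=1$, some friend of $i$ posts in the cascade without $i$ and $j$. That post leaves the whole clique informed, so $\nu_{ij}\ge A$ under either split. The variable $Y_i$ is increasing and $1/(1+A)$ is decreasing in the independent draws, so they are negatively correlated \citep{Harris}. Also $\E[1/(1+A)]\le\int_0^1e^{-\theta\E A}d\theta\le1/(q(\Theta-2))$. Hence, if $i$ posts,
\[
\E\Big[\frac{Y_i^j}{1+\nu_{ij}}\Big]\le\frac{x_i}{q(\Theta-2)}+q\delta .
\]
Consumer $i$ is informed if another member is an interested seed who posts, so $x_i\ge q(1-e^{-\delta q(\Theta-1)})$. Since $1/(1-e^{-y})\le1+1/y$, this gives $q\delta/x_i\le\delta+1/(q(\Theta-1))$. Posting must cover its cost, so
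\[
1\le KR\Big(\delta+\frac2{q(\Theta-2)}\Big),
\]
and $\delta\le1/(2KR)$ yields $\Theta\le\bar\Theta$.

Call a clique \emph{silent} if no member is interested and would post. Cliques are silent independently, each with probability $\prod_k(1-qL_k)\ge(1-q)^\Theta\ge\rho$. A clique contains a posting seed with probability at most $\delta\bar\Theta$. If a consumer is informed and is not a seed, there is a self-avoiding path in the base graph from her clique to a clique with a posting seed, with no silent clique in its interior. At most $6\cdot2^{l/h}$ self-avoiding paths of length $l$ start at a given vertex. Therefore, for every $i$,
\[
\E X_i\le\delta+\delta\bar\Theta\Big(1+\sum_{l\ge1}6\cdot2^{l/h}(1-\rho)^{l-1}\Big)=C_K\delta ,
\]
and the series converges by the choice of $h$. \qed

\begin{thebibliography}{99}

\bibitem[Aizenman et~al.(1987)]{AKN}
Aizenman, M., H.~Kesten, and C.~M. Newman (1987). Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. \emph{Communications in Mathematical Physics} 111, 505--531.

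\bibitem[Biyalogorsky et~al.(2001)]{BGL}
Biyalogorsky, E., E.~Gerstner, and B.~Libai (2001). Customer referral management: Optimal reward programs. \emph{Marketing Science} 20, 82--95.

\bibitem[Bollob\'as et~al.(2010)]{BBCR}
Bollob\'as, B., C.~Borgs, J.~Chayes, and O.~Riordan (2010). Percolation on dense graph sequences. \emph{Annals of Probability} 38, 150--183.

\bibitem[Butters(1977)]{Butters}
Butters, G.~R. (1977). Equilibrium distributions of sales and advertising prices. \emph{Review of Economic Studies} 44, 465--491.

\bibitem[Campbell(2013)]{Campbell}
Campbell, A. (2013). Word-of-mouth communication and percolation in social networks. \emph{American Economic Review} 103, 2466--2498.

\bibitem[Carroni et~al.(2018)]{CPR}
Carroni, E., P.~Pin, and S.~Righi (2018). Bring a friend! Privately or publicly? arXiv:1807.01994. Published in \emph{Management Science} 66 (2020).

\bibitem[Chatterjee(2007)]{Chatterjee}
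Chatterjee, S. (2007). Stein's method for concentration inequalities. \emph{Probability Theory and Related Fields} 138, 305--321.

\bibitem[Diskin et~al.(2023)]{DEKK}
Diskin, S., J.~Erde, M.~Kang, and M.~Krivelevich (2023). Percolation through isoperimetry. arXiv:2308.10267.

\bibitem[Harris(1960)]{Harris}
Harris, T.~E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society} 56, 13--20.

\bibitem[Hoory et~al.(2006)]{HLW}
Hoory, S., N.~Linial, and A.~Wigderson (2006). Expander graphs and their applications. \emph{Bulletin of the American Mathematical Society} 43, 439--561.

\bibitem[Hutchcroft(2020)]{Hutchcroft}
Hutchcroft, T. (2020). Locality of the critical probability for transitive graphs of exponential growth. \emph{Annals of Probability} 48, 1352--1371.

\bibitem[Kamada and \"Ory(2020)]{KO}
Kamada, Y. and A.~\"Ory (2020). Contracting with word-of-mouth management. \emph{Management Science} 66, 5094--5107.

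\bibitem[Kermack and McKendrick(1927)]{KM}
Kermack, W.~O. and A.~G. McKendrick (1927). A contribution to the mathematical theory of epidemics. \emph{Proceedings of the Royal Society A} 115, 700--721.

\bibitem[Leduc et~al.(2017)]{LJJ}
Leduc, M.~V., M.~O. Jackson, and R.~Johari (2017). Pricing and referrals in diffusion on networks. \emph{Games and Economic Behavior} 104, 568--594.

\bibitem[Lobel et~al.(2017)]{LSV}
Lobel, I., E.~Sadler, and L.~R. Varshney (2017). Customer referral incentives and social media. \emph{Management Science} 63, 3514--3529.

\bibitem[McAdams and Song(2025)]{MS}
McAdams, D. and Y.~Song (2025). Adoption epidemics and viral marketing. \emph{Theoretical Economics} 20, 453--480.

\bibitem[McKelvey and Palfrey(1995)]{MP}
McKelvey, R.~D. and T.~R. Palfrey (1995). Quantal response equilibria for normal form games. \emph{Games and Economic Behavior} 10, 6--38.

\bibitem[Newman(2002)]{Newman}
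Newman, M.~E.~J. (2002). Spread of epidemic disease on networks. \emph{Physical Review E} 66, 016128.

\bibitem[Niu et~al.(2026)]{NSZ}
Niu, R., X.~Shu, and Y.~Zhao (2026). Reliability-contagion feasibility in LLM multi-agent networks. arXiv:2607.21912.

\bibitem[Olinky and Stone(2004)]{OS}
Olinky, R. and L.~Stone (2004). Unexpected epidemic thresholds in heterogeneous networks: The role of disease transmission. \emph{Physical Review E} 70, 030902.

\bibitem[Rosenthal(1973)]{Rosenthal}
Rosenthal, R.~W. (1973). A class of games possessing pure-strategy Nash equilibria. \emph{International Journal of Game Theory} 2, 65--67.

\bibitem[Sadler(2020)]{Sadler}
Sadler, E. (2020). Diffusion games. \emph{American Economic Review} 110, 225--270.

\end{thebibliography}

\end{document}
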